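\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\mesh}{mesh}
\DeclareMathOperator{\St}{St}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

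\title{Orbits of Brownian sweeping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that Moreau's sweeping process in $\R^d$ is well posed whenever the moving convex set is a Lipschitz function of a Brownian motion, although the set may have neither interior points nor bounded variation. No weaker modulus of continuity suffices.
\end{abstract}

\section{Introduction}

A point that lies in a moving closed convex set $S(t)\subset\R^d$, and moves only when the boundary pushes it, obeys Moreau's sweeping process
\begin{equation}\label{eqn:sweep}
\dot x\in -N_{S(t)}(x).
\end{equation}
Solutions are produced by the \emph{catching-up algorithm}: choose a partition $\{t_i\}$, project successively onto the sets $S(t_i)$, join the resulting points by segments, and refine. The passage to the limit rests on a bound for the lengths of these polygonal curves. Such a bound holds when $S$ has bounded variation \cite{M77}, and when $S$ is continuous and its values have interior points \cite{C83,KP89,MM93}. Daniilidis, Drusvyatskiy and Lewis \cite{DDL} exploit a third situation: if the sets are nested, as the sublevel sets of a quasiconvex function are, then the polygonal curves are self-contracted, and this bounds their lengths.

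Here we ask what happens when no bound on the lengths can hold. Let $W$ be a real Brownian motion, and let $S(t)$ be the planar segment with endpoints $\pm e^{\mathrm{i}W_t}$. Starting from the point $1$, the algorithm produces the points
\[
e^{\mathrm{i}W_{t_k}}\prod_{j\le k}\cos(W_{t_j}-W_{t_{j-1}}),
\]
which converge in probability to the curve $e^{\mathrm{i}W_t-t/2}$, of infinite length. This convergence cannot be explained path by path. Indeed, every continuous real function admits arbitrarily fine partitions along which the sum of its squared increments is arbitrarily small, and along such partitions the limit is $e^{\mathrm{i}W_t}$. The second curve is also the one obtained by smoothing $W$.

We show that convergence in probability is a general fact. Let $W$ be a Brownian motion in $\R^m$, and let
\[
S(t)=F(W_t),
\]
where $F$ is \emph{any} mapping with nonempty closed convex values in $\R^d$ that is Lipschitz for the Hausdorff distance. The values may be unbounded, their affine hulls may turn, and their dimension may vary on complicated sets of positive measure. We prove that the catching-up algorithm converges, uniformly in time and in every $L^p$, along all deterministic partitions with vanishing mesh, and that the limit is the unique solution of a variational inequality (Theorem~\ref{thm:main}). The limit does not depend on the use of a time discretization. The thickened sets $F(W_t)+\delta\B$ have interior points, so they have classical pathwise solutions, and these converge to the same process as $\delta\downarrow 0$ (Corollary~\ref{cor:thick}). Finally, the Lipschitz hypothesis is optimal: under any weaker modulus of continuity the algorithm can diverge, already for segments in the plane (Theorem~\ref{thm:sharp}).

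Sweeping processes with irregular data have been studied extensively. Following Tanaka's work on reflected diffusions \cite{T79}, stochastic and rough perturbations of \eqref{eqn:sweep} are treated in \cite{BV11,CMR17,GKV26}, and merely continuous motions in \cite{RS25,GKV26}. Several of these works allow nonconvex sets or multiplicative noise, which we do not consider. They rely on an interior ball or cone condition, which forces the reaction of the constraint to have bounded variation. Stochastic variational inequalities, as in \cite{BR97}, can dispense with interior points, but they concern a fixed constraint. In finite dimensions, translates of a fixed set reduce to the classical case within the affine hull, and a smooth family of affine subspaces leads to an ordinary stochastic differential equation. We know of no earlier result for general convex sets without interior moving at Brownian speed.

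The main obstacle is that a Lipschitz function of $W$ need not be a semimartingale \cite{CJPS80}, so the inclusion cannot be tested against a selection of $F$ by It\^o's formula. Our substitute for the length bound is a bound on the Dirichlet energy of the \emph{conditional mean of the swept point, given the current value of $W$}. It combines a time reversal argument, in the spirit of Lyons and Zheng \cite{LZ88}, with a Lipschitz choice of a point lying deep inside a convex set, however thin that set may be. Rademacher's theorem then allows us to identify the limit.

\section{Trajectories and selections of convex families}

We write $|\cdot|$ for the Euclidean norm and for the operator norm, $\B$ for the closed unit ball, and $B(x,r)=x+r\B$. The symbols $\ri K$, $\proj_K$ and $d_H$ denote the relative interior of a convex set $K$, the nearest point mapping onto $K$, and the Hausdorff distance. The Lipschitz constant of a mapping $g$ is $\lip g$. We fix a standard Brownian motion $W$ in $\R^m$, with $W_0=0$, relative to a complete filtration $(\cF_t)$, and denote the $L^p$ norm of a random vector by $\|\cdot\|_p$. Time runs in $[0,1]$; other horizons follow by scaling. All partitions are finite and deterministic.

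\begin{definition}[Convex family]
A \emph{convex family} with constant $L$ is a mapping $F\colon\R^m\rightrightarrows\R^d$ with nonempty closed convex values satisfying
\[
d_H(F(b),F(b'))\le L|b-b'|\qquad\text{for all } b,b'\in\R^m.
\]
For $\delta\ge0$, its \emph{thickening} $F^\delta(b)=F(b)+\delta\B$ is a convex family with the same constant.
\end{definition}

The letter $C$ denotes constants depending only on $d$, $m$ and $L$, which may change from line to line. Constants $C_p$ may also depend on $p$.

\begin{definition}[Catching-up algorithm]
Given $x_0\in F(0)$ and a partition $Q=\{0=t_0<\dots<t_n\}$, abbreviate $W_i=W_{t_i}$. The \emph{catching-up sequence} of $F$ along $Q$ is
\[
x_i=\proj_{F(W_i)}(x_{i-1}),\qquad i=1,\dots,n.
\]
We denote by $x^{Q,\delta}$ the piecewise affine interpolation in time of the catching-up sequence of $F^\delta$ along $Q$, started at $x_0$.
\end{definition}

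Writing $\Delta a_i=a_i-a_{i-1}$ for any sequence, we have
\begin{equation}\label{eqn:proj}
|\Delta x_i|\le L|\Delta W_i|\qquad\text{and}\qquad \ip{y-x_i}{\Delta x_i}\ge0\quad\text{for all }y\in F(W_i).
\end{equation}

The inclusion \eqref{eqn:sweep} says that for $y\in S(s)$, the function $|x(t)-y|^2$ does not increase to first order at $t=s$. In our setting the set may move away from $y$ by a distance of order $\sqrt{t-s}$, whose square is not negligible. The following definition allows for exactly this amount.

\begin{definition}[Trajectories of convex families]\label{def:traj}
A \emph{test family} is a convex family $G$ with $G(b)\subset\ri F(b)$ for all $b$. Given $G$, a number $M>0$, and a partition $P=\{t_k\}$ of $[0,1]$, the \emph{defect} $\Lambda_{G,M}(x,P)\ge0$ of a square integrable process $x$ is the supremum of
\[
\E\sum_{k=1}^j\Big(|x(t_k)-y_{k-1}|^2-|x(t_{k-1})-y_{k-1}|^2-\dist^2\big(y_{k-1},F(W_{t_k})\big)\Big)
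\]
over all $j\ge0$ and all $\cF_{t_k}$-measurable points $y_k\in G(W_{t_k})$ with $\|y_k\|_2\le M$, $0\le k<j$. A \emph{trajectory} of $F$ is a continuous, adapted, square integrable process $X$, with $X(t)\in F(W_t)$ for all $t$, such that for every $G$ and $M$ we have
\[
\Lambda_{G,M}(X,P)\to0\qquad\text{as }\mesh P\to0.
\]
\end{definition}

We will build selections from the Steiner point $\St(K)$ of a nonempty compact convex set $K\subset\R^d$. Recall that $\St(K)\in\ri K$, that $\St$ commutes with similarities, and that $|\St(K)-\St(K')|\le d\cdot d_H(K,K')$; see \cite{S14}. The following lemma is a version of a standard device \cite[Section~9.4]{AF90}.

\begin{lemma}[Intersections with balls]\label{lem:cap}
Let $K,K'$ be nonempty closed convex sets, and suppose that $r\ge2\dist(x,K)$ and $r'\ge2\dist(x',K')$. Then
\[
d_H\big(K\cap B(x,r),K'\cap B(x',r')\big)\le4\big(d_H(K,K')+|x-x'|+|r-r'|\big).
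\]
\end{lemma}
\begin{proof}
Let $y\in K\cap B(x,r)$ and $y'=\proj_{K'}(y)$. The number $a=|y'-x'|-r'$ is at most $d_H(K,K')+|x-x'|+|r-r'|$. If $a>0$, move $y'$ towards $\proj_{K'}(x')$ by the fraction $a/(a+r'/2)$ of the way. The new point lies in $K'\cap B(x',r')$, within distance $3a$ of $y'$. The result follows by symmetry.
\end{proof}

Consequently, for every $a\in\R^d$ the formula
\begin{equation}\label{eqn:za}
z_a(b)=\St\Big(F(b)\cap B\big(a,2\dist(a,F(b))\big)\Big)
\end{equation}
defines a $C$-Lipschitz selection of $F$, and $z_a(b)=a$ whenever $a\in F(b)$.

We also need a selection that stays away from the relative boundary, in proportion to the width of the set in each direction. The barycenter does so but is discontinuous, while the Steiner point fails to do so for thin triangles. The next lemma is close to Shvartsman's barycentric selectors \cite{Sh04}, from which we take the idea of recentering repeatedly in balls around the previous point. We include a proof of the statement that we need.

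\begin{lemma}[Deep Lipschitz selector]\label{lem:deep}
There are a constant $\eps_d>0$ and a mapping $s$ from the nonempty compact convex subsets of $\R^d$ to $\R^d$, Lipschitz for the Hausdorff distance, such that
\[
s(K)+\eps_d(K-K)\subset K\qquad\text{for every }K.
\]
\end{lemma}
\begin{proof}
Let $\sigma_K$ be the support function of $K$, and put $w_K(v)=\sigma_K(v)+\sigma_K(-v)$. For $\eps\in(0,1]$ and $r\ge0$, call a point $x\in K$ \emph{$(\eps,r)$-deep} if $x+\eps(K-K)\subset K+r\B$, that is,
\[
\sigma_K(v)-\ip{x}{v}\ge\eps w_K(v)-r|v|\qquad\text{for all }v.
\]
The left side is nonnegative, so an $(\eps,\lambda r)$-deep point is $(\eps/\lambda,r)$-deep for $\lambda\ge1$. The barycenter of $K$ in its affine hull is $(\frac1{d+1},0)$-deep, by a classical inequality of Minkowski and Radon.

We first note a transfer property. \emph{Suppose that $x$ is $(\eps,r)$-deep in $K$, and that $K'$ is compact and convex with $K\cap B(x,r)\subset K'\subset K$. Then every $(\eps',\rho)$-deep point $x'$ of $K'$ is $(\eps\eps'/2,\rho)$-deep in $K$.} To see this, fix $v$, let $y$ minimize $\ip{\cdot}{v}$ on $K$, and choose $y'\in K$ within distance $r$ of $x+\eps(x-y)$. The point $y''=(y'+\eps y)/(1+\eps)$ lies in $K\cap B(x,r)$, and $\ip{y''}{v}\le\sigma_K(v)-\frac\eps2w_K(v)$. Hence
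\[
\ip{x'}{v}\le(1-\eps')\sigma_{K'}(v)+\eps'\ip{y''}{v}+\rho|v|\le\sigma_K(v)-\tfrac{\eps\eps'}2w_K(v)+\rho|v|.
\]

Now let $r_j(K)$ be the least $r$ such that $K$ lies within distance $r$ of a $j$-dimensional affine subspace. These functions are $1$-Lipschitz, and $r_0\ge\dots\ge r_d=0$. Define
\[
s_0(K)=\St(K),\qquad s_{j+1}(K)=\St\big(K\cap B(s_j(K),2r_j(K))\big).
\]
Each $s_j$ is Lipschitz by Lemma~\ref{lem:cap}. We show by induction that $s_j(K)$ is $(\eps_j,r_j(K))$-deep in $K$, with $\eps_j>0$ depending only on $j$ and $d$. The lemma then follows with $s=s_d$. For $j=0$ we may take $\eps_0=1/2$.

For the inductive step, write $r=r_j(K)$, $\rho=r_{j+1}(K)$ and $K'=K\cap B(s_j(K),2r)$. We may assume that $r>0$, since otherwise $s_{j+1}(K)=s_j(K)$. By the transfer property, the barycenter of $K\cap B(s_j(K),r)$ is $(\frac{\eps_j}{2d+2},0)$-deep in $K$. By John's theorem and the definition of $r$, the set $K-K$ contains a centered $(j+1)$-dimensional ball of radius $r/\sqrt d$. Therefore $K'$ contains a $(j+1)$-dimensional ball of radius $\alpha r$, where $\alpha=\eps_j/((2d+2)\sqrt d)$.

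It suffices to show that $\St(K')$ is $(\eps',\lambda\rho)$-deep in $K'$, with $\eps'$ and $\lambda$ depending only on $j$ and $d$. If $\rho\ge\alpha r/2$, every point of $K'$ is $(1,8\rho/\alpha)$-deep. Otherwise, take a $(j+1)$-dimensional affine subspace within distance $\rho$ of all points of $K$, and let $K''$ be the projection of $K'$ onto it. In that subspace $K''$ has width at least $\alpha r$ in every direction. For if not, $K'$ would lie within distance less than $\alpha r$ of a $j$-dimensional affine subspace, which the ball found above forbids. The diameter of $K''$ is at most $4r$. Up to similarity such sets form a compact family, by Blaschke's theorem. Since the Steiner point is continuous and relatively interior, $\St(K'')$ is $(\eps',0)$-deep in $K''$ for a uniform $\eps'>0$. As $d_H(K',K'')\le\rho$, the point $\St(K')$ is $(\eps',(d+3)\rho)$-deep in $K'$.
\end{proof}

\section{An energy estimate for the catching-up algorithm}

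The goal of this section is to bound the expectation of $\sum_i\ip{g(W_i)}{\Delta x_i}$, uniformly over partitions, for Lipschitz mappings $g\colon\R^m\to\R^d$. We measure $g$ by the quantities
\[
N_h(g)=\sup_{0<t\le h}\|\nabla g(W_t)\|_4\ \le\ \lip g,\qquad N(g)=N_1(g).
\]
If the averages of $|\nabla g|$ over balls centered at the origin tend to zero with the radius, then $N_h(g)\to0$ as $h\downarrow0$.

\begin{lemma}[Time reversal]\label{lem:rev}
Let $0=t_0<\dots<t_n\le1$, and let each $u_i$ be a square integrable $\R^d$-valued function of $W_i$. Put $e_i=\|u_{i-1}-\E[u_{i-1}\mid W_i]\|_2^2$. Then every Lipschitz mapping $g$ satisfies $\|g(W_n)-g(0)\|_2\le CN(g)$ and
\[
\Big|\E\sum_{i=1}^n\ip{u_{i-1}}{g(W_i)-g(W_{i-1})}\Big|\le CN(g)\Big(\Big(\sum_ie_i\Big)^{1/2}+\max_i\|u_i\|_2\Big).
\]
\end{lemma}
\begin{proof}
Fix $i$, and write $s=t_{i-1}$, $t=t_i$, $\rho=\sqrt{s/t}$, $Z=W_s$, $Z'=\rho W_t$ and $u_{i-1}=\phi(Z)$. Suppose first that $s>0$. Then $(Z,Z')$ is an exchangeable Gaussian pair with correlation $\rho$. The associated conditional expectation operator $T$ is self-adjoint, with eigenvalues $\rho^k\in[0,1]$ on the Hermite polynomials. Thus
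\[
\|\phi(Z')-\phi(Z)\|_2^2=2\ip{\phi}{(1-T)\phi}\le2\ip{\phi}{(1-T^2)\phi}=2e_i.
\]
Each fixed convex combination of $Z$ and $Z'$ has the law of $W_r$ for some $r\in(0,1]$. Integrating $\nabla g$ along the segment and using H\"older's inequality, we get
\[
\|g(Z')-g(Z)\|_2\le N(g)\|Z'-Z\|_4\le CN(g)\sqrt{t-s}.
\]
Exchangeability now yields
\[
\big|\E\ip{\phi(Z)}{g(Z')-g(Z)}\big|=\tfrac12\big|\E\ip{\phi(Z')-\phi(Z)}{g(Z')-g(Z)}\big|\le CN(g)\sqrt{e_i(t-s)}.
\]
If $s=0$, the left side vanishes. In both cases, integration along the segment from $Z'$ to $W_t$ gives
\[
\|g(W_t)-g(Z')\|_2\le CN(g)(\sqrt t-\sqrt s).
\]
With $s=0$ and $t=t_n$ this is the first assertion. The second follows by summing the last two estimates over $i$ and using the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Families of bounded diameter]\label{lem:bounded}
Suppose that the values of $F$ have diameter at most $D$, where $D\ge1$, and that $t_n\le1$. Then every Lipschitz mapping $g$ with $g(0)=0$ satisfies
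\[
\Big|\E\sum_{i=1}^n\ip{g(W_i)}{\Delta x_i}\Big|\le CDN(g).
\]
\end{lemma}
\begin{proof}
Let $z(b)=s(F(b))$ be the selection given by Lemma~\ref{lem:deep}, and define
\[
z_i=z(W_i),\qquad \xi_i=x_i-z_i,\qquad u_i=\E[\xi_i\mid W_i].
\]
Then $|\xi_i|\le D$, and both $|\Delta z_i|$ and $|\Delta\xi_i|$ are at most $C|\Delta W_i|$. With $e_i$ as in Lemma~\ref{lem:rev}, consider the two quantities
\[
\cE=\sum_ie_i,\qquad J=\E\sum_i\ip{z_i-x_i}{\Delta x_i}.
\]
We will bound each in terms of the other. Independence of the increments gives $\E[\xi_{i-1}\mid W_{i-1},W_i]=u_{i-1}$. Hence Lemma~\ref{lem:rev} shows that
\begin{equation}\label{eqn:cross}
\Big|\E\sum_i\ip{\xi_{i-1}}{\Delta z_i}\Big|=\Big|\E\sum_i\ip{u_{i-1}}{\Delta z_i}\Big|\le C(\sqrt{\cE}+D).
\end{equation}
Summing the inequalities
\[
|\xi_i|^2-|\xi_{i-1}|^2\le2\ip{\xi_i}{\Delta\xi_i}\le2\ip{\xi_i}{\Delta x_i}-2\ip{\xi_{i-1}}{\Delta z_i}+C|\Delta W_i|^2,
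\]
we obtain
\begin{equation}\label{eqn:J}
J\le C(D^2+\sqrt{\cE}).
\end{equation}

Next put $v_i=\E[u_{i-1}\mid W_i]=\E[\xi_{i-1}\mid W_i]$. Then $\|v_i\|_2^2=\|u_{i-1}\|_2^2-e_i$ and $u_i-v_i=\E[\Delta\xi_i\mid W_i]$, whence
\begin{equation}\label{eqn:en}
\|u_i\|_2^2-\|u_{i-1}\|_2^2+e_i\le2\E\ip{u_i}{u_i-v_i}=2\E\ip{u_i}{\Delta x_i}-2\E\ip{u_i}{\Delta z_i}.
\end{equation}
Here the depth of $z$ enters. By convexity, $\E[x_i\mid W_i]$ lies in $F(W_i)$, so that $u_i\in F(W_i)-F(W_i)$. Thus $z_i-\eps_du_i\in F(W_i)$, and \eqref{eqn:proj} gives
\[
\eps_d\ip{u_i}{\Delta x_i}\le\ip{z_i-x_i}{\Delta x_i}.
\]
Moreover $\|\Delta u_i\|_2\le\|u_i-v_i\|_2+\sqrt{e_i}\le C\sqrt{\Delta t_i}+\sqrt{e_i}$, so the bound \eqref{eqn:cross} also holds with $u_i$ in place of $u_{i-1}$. Summing \eqref{eqn:en} and using \eqref{eqn:J}, we find
\[
\cE\le D^2+2J/\eps_d+C(\sqrt{\cE}+D)\le C(D^2+\sqrt{\cE}).
\]
Therefore $\cE\le CD^2$.

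Finally, summation by parts gives
\[
\sum_i\ip{g(W_i)}{\Delta x_i}=\ip{g(W_n)}{x_n-z_0}-\sum_i\ip{\xi_{i-1}+(z_{i-1}-z_0)}{g(W_i)-g(W_{i-1})}.
\]
Take expectations and apply Lemma~\ref{lem:rev} to the sequence $u_i$ and to the sequence $z_i-z_0$. For the latter, the corresponding numbers $e_i$ are at most $\|\Delta z_i\|_2^2\le C\Delta t_i$. The result follows.
\end{proof}

A stopping argument removes the dependence on the diameter and makes the estimate scale invariant.

\begin{theorem}[A priori estimates]\label{thm:apriori}
Let $(x_i)$ be a catching-up sequence of a convex family along a partition of $[0,h]$. Then for every $p\in[1,\infty)$ and every Lipschitz mapping $g$ with $g(0)=0$, we have
\begin{align}
\big\|\max_i|x_i-x_0|\big\|_p&\le C_p\sqrt h,\label{eqn:moment}\\
\Big|\E\sum_i\ip{g(W_i)}{\Delta x_i}\Big|&\le Ch\sqrt{N_h(g)\lip g}.\label{eqn:bilinear}
\end{align}
\end{theorem}
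\begin{proof}
Replacing $F$ by $h^{-1/2}F(h^{1/2}\,\cdot)$, and $g$ likewise, it suffices to prove the estimates with $h=1$ for all partitions with $t_n\le1$. Let $W^*=\max_{t\le1}|W_t|$, and let $z=z_{x_0}$ be the selection \eqref{eqn:za}. For $R\ge1$, Lemma~\ref{lem:cap} shows that $F(b)\cap B(z(b),R)$ is a convex family with constant $C$. Let $x_i^R$ be its catching-up sequence from $x_0$, and put
\[
I_j^R=\sum_{i\le j\wedge n}\ip{g(W_i)}{\Delta x_i^R}.
\]
Lemma~\ref{lem:bounded} gives $|\E I_n^R|\le CRN(g)$. Applied after time $t_j$ to the mapping $g(W_j+\cdot)-g(W_j)$, it also gives
\[
\big|\E[I_n^R-I_j^R\mid\cF_{t_j}]\big|\le CR(1+|W_j|)\lip g,
\]
where the term with $|W_j|$ accounts for $\ip{g(W_j)}{x^R_n-x^R_j}$. Hence every stopping index $\tau$ with values in $\{0,\dots,n,\infty\}$ satisfies
\begin{equation}\label{eqn:stop}
|\E I_n^R-\E I_\tau^R|\le CR\,\Prob(\tau\le n)^{1/2}\lip g.
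\end{equation}

Let $\tau=\tau_R$ be the first index with $|x_i-z(W_i)|>R$. Then $x_i^R=x_i$ for $i<\tau$. If $\tau\le n$, then $|x_\tau^R-z(W_\tau)|=R$, since otherwise $x^R_\tau$ would be a locally, hence globally, nearest point of $F(W_\tau)$ to $x_{\tau-1}$. For the particular choice $g=z-x_0$, the inequality \eqref{eqn:proj} gives $|x_j^R-x_0|^2\le2I_j^R$. Thus $\E|x^R_{\tau\wedge n}-x_0|^2\le CR$ by \eqref{eqn:stop}, and consequently $\Prob(\tau_R\le n)\le C/R$.

It follows that there is a constant $R_0$, depending only on $d,m,L$, with
\[
\Prob\big(\max_i|x_i-x_0|>R_0\big)\le\tfrac12.
\]
Restart the sequence each time it has moved farther than $R_0$ from the previous starting point. By the Markov property, the number $\nu$ of restarts satisfies $\Prob(\nu\ge k)\le2^{-k}$. Since $\max_i|x_i-x_0|\le(\nu+1)(R_0+2LW^*)$, we obtain \eqref{eqn:moment}. In particular $\Prob(\tau_R\le n)\le CR^{-4}$.

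Return to a general $g$, and let $\tau=\tau_R$. The sums $I_\tau^R$ and $I_\tau^{2R}$ can differ only when $\tau\le n$, and only in their last terms, which are at most $C(W^*)^2\lip g$ in absolute value. Using \eqref{eqn:stop} for $R$ and for $2R$, we deduce
\[
|\E I_n^{2R}-\E I_n^R|\le CR\,\Prob(\tau_R\le n)^{1/2}\lip g\le CR^{-1}\lip g.
\]
By dominated convergence, $\E I_n^R$ tends to $\E\sum_i\ip{g(W_i)}{\Delta x_i}$ as $R\to\infty$. Summing over the radii $R,2R,4R,\dots$, we see that this limit is at most $C(RN(g)+R^{-1}\lip g)$ in absolute value. For $g\ne0$, the choice $R=(\lip g/N(g))^{1/2}$ gives \eqref{eqn:bilinear}.
\end{proof}

\section{Normal derivatives of convex families}

Fix a convex family $F$, and let $\pi_b$ denote the orthogonal projection onto $(F(b)-F(b))^\perp$. At almost every $b$, the motion of $F$ in these normal directions can be linearized.

\begin{lemma}[Normal derivative]\label{lem:der}
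There is a Borel set of full measure in $\R^m$, whose points we call \emph{regular}, with the following property. For every regular $b$ there is an affine mapping $y\mapsto A(b,y)$ from $F(b)$ to the $d\times m$ matrices, with $A=\pi_bA$ and $|A|\le L$, such that:
\begin{enumerate}
\item[(a)] For $y\in F(b)$ and $y'\in F(b+v)$ we have
\[
\pi_b(y'-y)=A(b,y)v+o(|v|)\qquad\text{as }|v|+|y'-y|\to0,
\]
uniformly for $y$ in bounded sets.
\item[(b)] Let $K\subset\ri F(b)$ be compact. For every $y\in K$ there is a selection of $F$ of the form
\[
z(b+v)=y+A(b,y)v+g_y(v),\qquad g_y(0)=0,
\]
with $\sup_{y\in K}\lip g_y<\infty$ and $\sup_{y\in K}N_h(g_y)\to0$ as $h\downarrow0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal Z$ consist of the selections \eqref{eqn:za} with $a\in\mathbb Q^d$. Their values are dense in every set $F(b)$. The function $\dim F$ is lower semicontinuous, hence Borel. For almost every $b$, each $z\in\mathcal Z$ is differentiable at $b$, the point $b$ is a Lebesgue point of each $\nabla z$, and $b$ is a density point of the set $\{\dim F=k\}$, where $k=\dim F(b)$. Fix such a point.

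(a) Choose $z^0,\dots,z^k\in\mathcal Z$ whose values at $b$ are affinely independent. Let $\lambda_j(y)$ be the corresponding barycentric coordinates of $y\in F(b)$, and define
\begin{equation}\label{eqn:A}
A(b,y)=\sum_j\lambda_j(y)\,\pi_b\nabla z^j(b).
\end{equation}
By density, for small $v$ there is $v'$ with $|v'-v|=o(|v|)$ and $\dim F(b+v')=k$. The points $z^j(b+v')$ are affinely independent, so they span the affine hull of $F(b+v')$. Hence $y'$ lies within $o(|v|)$ of an affine combination $\sum_j\lambda_j'z^j(b+v')$, and $\lambda_j'-\lambda_j(y)\to0$ uniformly for bounded $y$. Since $\pi_bz^j(b)=\pi_by$ for all $j$, we get
\[
\pi_b(y'-y)=\sum_j\lambda_j'\,\pi_b\big(z^j(b+v')-z^j(b)\big)+o(|v|)=A(b,y)v+o(|v|).
\]
Taking $y'=\proj_{F(b+v)}(y)$ shows that $|A|\le L$ and that $A$ does not depend on the choices made.

(b) Now choose finitely many $z^j\in\mathcal Z$ such that the convex hull of the points $z^j(b)$ has dimension $k$ and contains $K$ in its relative interior. There is $\alpha>0$ such that every $y\in K$ is a convex combination $\sum_j\lambda_jz^j(b)$ with all $\lambda_j\ge\alpha$. Part (a), applied to the selection $\sum_j\lambda_jz^j$, gives $\pi_b\sum_j\lambda_j\nabla z^j(b)=A(b,y)$. So there are linear forms $\mu_j$ on $\R^m$, bounded independently of $y$, with
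\[
\sum_j\mu_j=0,\qquad\sum_j\mu_j(v)z^j(b)=A(b,y)v-\sum_j\lambda_j\nabla z^j(b)v.
\]
Choose $r>0$, independent of $y$, such that $|\mu_j|\le\alpha$ on $r\B$, and define the selection
\[
z(b+v)=\sum_j\big(\lambda_j+\mu_j(\proj_{r\B}(v))\big)z^j(b+v).
\]
It is Lipschitz uniformly in $y$, because the $z^j$ grow at most linearly and the derivative of $\proj_{r\B}$ has norm at most $r/|v|$. For almost every $v\in r\B$ we have
\[
\nabla g_y(v)=\sum_j\lambda_j\big(\nabla z^j(b+v)-\nabla z^j(b)\big)+O(|v|),
\]
and the Lebesgue point property completes the proof.
\end{proof}

For regular $b$ and $x\in\R^d$, let $q(b,x)$ be the squared Hilbert--Schmidt norm of $A(b,\proj_{F(b)}(x))$. For other $b$, set $q(b,x)=0$. Then $0\le q\le mL^2$, and $q$ is continuous in $x$. It is Borel in $b$, because only countably many formulas \eqref{eqn:A} occur. Lemma~\ref{lem:der}(a) shows that at regular points
\begin{equation}\label{eqn:dist}
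\E\dist^2\big(y,F(b+W_h)\big)\ge h\,q(b,y)-o(h)\qquad\text{as }h\downarrow0,
\end{equation}
uniformly for $y$ in bounded subsets of $F(b)$.

\begin{lemma}[Short time estimates]\label{lem:block}
Let $b\in\R^m$, $\delta\ge0$, $x_0\in F^\delta(b)$ and $y\in F(b)$. Let $x_0,\dots,x_n$ be the catching-up sequence of $F^\delta(b+\cdot)$ along a partition of $[0,h]$. Define the \emph{dissipation} $\cD=\sum_i(|\Delta x_i|^2+2\delta|\Delta x_i|)$ and the numbers
\begin{align*}
U&=\E\Big[|x_n-y|^2-|x_0-y|^2-\dist^2\big(y,F(b+W_h)\big)+\cD\Big]-h\,q(b,x_0),\\
V&=h\,q(b,x_0)-\E\cD.
\end{align*}
Then $U\le Ch$ and $V\le Ch$. If $b$ is regular, the following hold as $h\downarrow0$, uniformly in the partition, in $\delta$, and in $x_0$ ranging over a bounded set.
\begin{enumerate}
\item[(a)] $U\le C\delta\sqrt h+o(h)$, uniformly for $y$ in any compact subset of $\ri F(b)$.
\item[(b)] For each fixed $R\ge1$, we have $V\le C\delta\sqrt h+o(h)$, provided that $n=1$ or $h\le R\delta^2$.
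\end{enumerate}
\end{lemma}
\begin{proof}
Let $z$ be a Lipschitz selection of $F$ with $z(b)=y$. The set $F^\delta(b+W_i)$ contains the ball of radius $\delta$ around $z(b+W_i)$, so \eqref{eqn:proj} gives $\ip{z(b+W_i)-x_i}{\Delta x_i}\ge\delta|\Delta x_i|$. Therefore
\begin{equation}\label{eqn:test}
|x_n-y|^2-|x_0-y|^2+\cD\le2\sum_i\ip{z(b+W_i)-y}{\Delta x_i}.
\end{equation}
Taking $z=z_y$ and using \eqref{eqn:bilinear}, we get $U\le Ch$. The bound $V\le Ch$ is clear. In proving (a) and (b) we may thus assume that $\delta\le\sqrt h$.

Let $\bar x_i=\proj_{F(b+W_i)}(x_i)$, so that $|x_i-\bar x_i|\le\delta$. Put $A=A(b,\bar x_0)$ and
\[
\theta=\max_i\big|\pi_b(\bar x_i-\bar x_0)-AW_i\big|.
\]
Since $\bar x_i$ lies within $L|W_i|$ of $F(b)$, we have $\theta\le2L\max_i|W_i|$. By \eqref{eqn:moment} and Lemma~\ref{lem:der}(a), the ratio $\theta/\max_i|W_i|$ tends to zero in probability. Consequently $\|\theta\|_4=o(\sqrt h)$, with the required uniformity.

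(a) Use in \eqref{eqn:test} the selection from Lemma~\ref{lem:der}(b), and write $A_y=A(b,y)$. By \eqref{eqn:bilinear}, the term $g_y$ contributes $o(h)$ to the expectation. Since $W$ is a martingale and $A_y=\pi_bA_y$, the linear term contributes
\begin{align*}
2\E\ip{A_yW_h}{x_n-x_0}&\le2\E\ip{A_yW_h}{AW_h}+C\delta\sqrt h+o(h)\\
&\le h\,q(b,y)+h\,q(b,x_0)+C\delta\sqrt h+o(h).
\end{align*}
Now apply \eqref{eqn:dist}.

(b) Suppose first that $n=1$, and let $\rho=\dist(\bar x_0,F(b+W_h))\le L|W_h|$. Then
\[
\cD=\big(\dist^2(x_0,F(b+W_h))-\delta^2\big)^+\ge\rho^2-2\delta\rho,
\]
and the assertion follows from \eqref{eqn:dist}.

Suppose next that $\delta^2\le h\le R\delta^2$. The vectors $\xi_i=\pi_b(x_i-\bar x_0)-AW_i$ satisfy $|\xi_i|\le\delta+\theta$ and
\[
\xi_{i-1}-A\Delta W_i=\xi_i-\pi_b\Delta x_i.
\]
Squaring and summing, we obtain
\[
Y:=\sum_i|A\Delta W_i|^2-2\sum_i\ip{\xi_{i-1}}{A\Delta W_i}-|\xi_n|^2\le(1+\theta/\delta)\,\cD.
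\]
Hence $\cD\ge Y-|Y|\theta/\delta$. The second sum in $Y$ is a martingale, so $\|Y\|_2\le Ch$ and $\E Y\ge h\,q(b,x_0)-2\delta^2-o(h)$. Finally $\|\theta/\delta\|_2\le\sqrt{R/h}\,\|\theta\|_2\to0$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Existence and uniqueness of trajectories}

We can now prove the main result.

\begin{theorem}[Brownian sweeping is well posed]\label{thm:main}
Let $F\colon\R^m\rightrightarrows\R^d$ be a convex family and let $x_0\in F(0)$. Then there is a trajectory $X$ of $F$ with $X(0)=x_0$, and it is unique up to indistinguishability. For every $p\in[1,\infty)$ we have
\begin{equation}\label{eqn:conv}
\E\max_{t\in[0,1]}|x^{Q,\delta}(t)-X(t)|^p\to0\qquad\text{as }\ \delta+\mesh Q\to0,
\end{equation}
the value $\delta=0$ being allowed. Moreover $\|X(t)-X(s)\|_p\le C_p|t-s|^{1/2}$, and the distance between two trajectories with different starting points is almost surely nonincreasing in time.
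\end{theorem}
\begin{proof}
By \eqref{eqn:proj}, \eqref{eqn:moment} and the Markov property, we have
\begin{equation}\label{eqn:holder}
\|x^{Q,\delta}(t)-x^{Q,\delta}(s)\|_p\le C_p|t-s|^{1/2}\qquad\text{for all }s,t\in[0,1].
\end{equation}
For a partition $P=\{t_k\}$ of $[0,1]$, write $h_k=t_k-t_{k-1}$ and $\ell(P)=\sum_k\sqrt{h_k}$. We first show that the polygonal curves have small defect.

\begin{claim}\label{cl:defect}
Fix a test family $G$ and numbers $M>0$ and $R\ge1$. Let $P\subset Q$ be partitions. Suppose either that $\delta=0$, or that each interval of $P$ is a single interval of $Q$ or has length at most $R\delta^2$. Then
\[
\Lambda_{G,M}(x^{Q,\delta},P)\le C\delta\,\ell(P)+o(1)\qquad\text{as }\mesh P\to0,
\]
uniformly in $Q$ and $\delta$.
\end{claim}
\begin{proof}
Write $x=x^{Q,\delta}$. On each interval of $P$ we apply Lemma~\ref{lem:block}, conditionally on $\cF_{t_{k-1}}$, with $b=W_{t_{k-1}}$, starting point $x(t_{k-1})$, and $y=y_{k-1}$. If $U_k$ and $V_k$ are the resulting quantities, the expectation in Definition~\ref{def:traj} equals $\E\sum_{k\le j}(U_k+V_k)$.

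Let us check that the remainders $o(h)$ in that lemma have a negligible sum. Given $r$, let $\eps_r(b,h)\ge0$ be the smallest number such that the remainders are at most $\eps_r(b,h)h'$ for all data with time span $h'\le h$, starting point in $r\B$, and $y\in G(b)\cap r\B$. (The condition on $y$ concerns only part (a).) This function is at most $C$, and it tends to zero with $h$ for almost every $b$. It is Lebesgue measurable in $b$, being a supremum of Borel functions over the sections of Borel sets. For $t\in[a,1]$, the density of $W_t$ is at most $a^{-m/2}$ times that of $W_1$. The expected sum of the remainders is therefore at most
\[
C(a+\mesh P)+a^{-m/2}\,\E\eps_r(W_1,\mesh P)+C(1+|x_0|^2+M^2)r^{-2}.
\]
Here the first term accounts for the intervals with $t_{k-1}<a$, and the last for the events that $x(t_{k-1})$ or $y_{k-1}$ lies outside $r\B$. Since $a$ and $r$ are arbitrary, the expected sum tends to zero with $\mesh P$.

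Thus $\E\sum_{k\le j}U_k\le C\delta\,\ell(P)+o(1)$. Under the second hypothesis of the claim, Lemma~\ref{lem:block}(b) gives the same bound for the $V_k$, and we are done.

Suppose now that $\delta=0$. We apply Lemma~\ref{lem:block}(b) to each single interval of $Q$, and sum the remainders as before. Put $Z(t)=(W_t,x(t))$, and let $t_P$ and $t_Q$ be the last points of $P$ and $Q$ not exceeding $t$. We obtain
\[
\E\sum_{k\le j}V_k\le\int_0^1\E\big|q(Z(t_P))-q(Z(t_Q))\big|\,dt+o(1).
\]
Fix $a$ and $r$. Lusin's theorem, applied to $b\mapsto q(b,\cdot)$ with values in the continuous functions on $r\B$, gives a compact set $K\subset\R^m$ such that $q$ is uniformly continuous on $K\times r\B$ and $\Prob(W_t\notin K)\le a$ for $t\in[a,1]$. By \eqref{eqn:holder} we have $\|Z(t_P)-Z(t_Q)\|_2\le C\sqrt{\mesh P}$. Since $q$ is bounded, the integral is at most $Ca+C(1+|x_0|^2)r^{-2}+o(1)$. This proves the claim.
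\end{proof}

Next we show that all processes with small defect are close to one another. By Lemma~\ref{lem:cap}, the mapping
\[
c(b)=\St\Big(F(b)\cap B\big(x_0,1+2\dist(x_0,F(b))\big)\Big)
\]
is $C$-Lipschitz, and $|c(0)-x_0|\le1$. The interior of the ball meets $F(b)$, so $c(b)\in\ri F(b)$. Hence for $\eta\in(0,\frac12]$ the sets
\[
G_\eta(b)=(1-\eta)F(b)+\eta\,c(b)
\]
form a test family with constant $C$. Let $y_k=y_k^{P,\eta}$ be its catching-up sequence along $P$, started at $(1-\eta)x_0+\eta c(0)$. By \eqref{eqn:moment} there is a number $M$, independent of $P$ and $\eta$, with $\|y_k\|_2\le M$.

\begin{claim}\label{cl:compare}
Let $x$ be a square integrable process with $x(0)=x_0$, such that each $x(t_k)$ is $\cF_{t_k}$-measurable and lies in $F^\delta(W_{t_k})$. Then
\[
\max_k\E|x(t_k)-y_k^{P,\eta}|^2\le C\eta+C\delta\,\ell(P)+\Lambda_{G_\eta,M}(x,P).
\]
\end{claim}
\begin{proof}
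Write $c_k=c(W_{t_k})$, and let $\bar x_k$ be the projection of $x(t_k)$ onto $F(W_{t_k})$. Both $c_k$ and $(1-\eta)\bar x_k+\eta c_k$ lie in $G_\eta(W_{t_k})$. So \eqref{eqn:proj} gives
\[
w_k:=\ip{c_k-y_k}{\Delta y_k}\ge0\qquad\text{and}\qquad\ip{\bar x_k-y_k}{\Delta y_k}\ge-2\eta w_k.
\]
Since $y_k\in F(W_{t_k})$, it follows that
\begin{align*}
|x(t_k)-y_k|^2&=|x(t_k)-y_{k-1}|^2-|\Delta y_k|^2-2\ip{x(t_k)-y_k}{\Delta y_k}\\
&\le|x(t_k)-y_{k-1}|^2-\dist^2\big(y_{k-1},F(W_{t_k})\big)+4\eta w_k+2\delta|\Delta y_k|.
\end{align*}
Subtract $|x(t_{k-1})-y_{k-1}|^2$, sum, and take expectations. We have $|x_0-y_0|\le\eta$ and $\E|\Delta y_k|\le C\sqrt{h_k}$. Finally, \eqref{eqn:bilinear} gives
\[
\E\sum_kw_k\le\E\sum_k\ip{c_k-c_0}{\Delta y_k}+\tfrac12|y_0-c_0|^2\le C,
\]
and the claim follows.
\end{proof}

We now construct $X$. For $P\subset Q$, the two claims show that $x^{P,0}(t_k)$ and $x^{Q,0}(t_k)$ are both at mean square distance at most $C\eta+o(1)$ from $y_k^{P,\eta}$. Since $\eta$ is arbitrary, \eqref{eqn:holder} yields
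\[
\sup_{Q\supset P}\ \max_t\|x^{P,0}(t)-x^{Q,0}(t)\|_2\to0\qquad\text{as }\mesh P\to0.
\]
Comparing two arbitrary partitions with their union, we conclude that $x^{P,0}(t)$ converges in $L^2$, uniformly in $t$, to some $X(t)$.

Next let $\delta>0$, and fix $R\ge1$ and $\eta$. Given $Q$, select a partition $P\subset Q$ as follows. Let $t_k$ be the last point of $Q$ in $(t_{k-1},t_{k-1}+R\delta^2]$ or, if there is none, the next point of $Q$. Then $P$ satisfies the second hypothesis of Claim~\ref{cl:defect}, and $\mesh P\le\max\{\mesh Q,R\delta^2\}$. Any two consecutive intervals of $P$ have total length greater than $R\delta^2$. So there are at most $1+2/(R\delta^2)$ intervals, and
\[
\delta\,\ell(P)\le(\delta^2+2/R)^{1/2}.
\]
Comparing both $x^{Q,\delta}$ and $x^{P,0}$ with $y^{P,\eta}$, we obtain
\[
\limsup_{\delta+\mesh Q\to0}\ \max_t\E|x^{Q,\delta}(t)-X(t)|^2\le C(\eta+R^{-1/2}).
\]
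The left side therefore vanishes.

By \eqref{eqn:holder} and Kolmogorov's criterion, the $\frac14$-H\"older norms of the curves $x^{Q,\delta}$ are bounded in every $L^p$, and $X$ has a continuous version with the same bounds. Convergence in $L^2$ on finite grids thus improves to \eqref{eqn:conv}. The process $X$ is adapted, and $X(t)\in F(W_t)$ for all $t$ almost surely. Letting $Q$ run through finer and finer partitions containing $P$, we see that
\[
\Lambda_{G,M}(X,P)\le\sup_{Q\supset P}\Lambda_{G,M}(x^{Q,0},P).
\]
So $X$ is a trajectory, by Claim~\ref{cl:defect}.

If $X'$ is another trajectory from $x_0$, apply Claim~\ref{cl:compare} to $X$ and to $X'$, along fine partitions containing a given time $t$. This gives $\E|X(t)-X'(t)|^2\le C\eta$ for every $\eta$, and uniqueness follows by continuity. The last two assertions of the theorem are inherited from \eqref{eqn:holder} and from the nonexpansiveness of projections.
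\end{proof}

To compare $X$ with the classical theory, recall the following fact \cite[Chapter~2]{MM93}. If $t\mapsto S(t)$ is Hausdorff continuous and its values are closed convex sets with nonempty interior, then \eqref{eqn:sweep} has a unique continuous solution of bounded variation, in the sense of differential measures, from each point of $S(0)$. This solution is the uniform limit of the catching-up algorithm along the dyadic partitions.

\begin{corollary}[Vanishing interior]\label{cor:thick}
For $\delta>0$, let $X^\delta$ be the classical solution from $x_0$ of the sweeping process by $F(W_t)+\delta\B$, constructed path by path. Then for every $p\in[1,\infty)$ we have
\[
\E\max_{t\in[0,1]}|X^\delta(t)-X(t)|^p\to0\qquad\text{as }\delta\downarrow0.
\]
If the values of $F$ have nonempty interior, then $X$ is itself the classical solution.
\end{corollary}
\begin{proof}
Let $Q_n$ be the dyadic partitions. For fixed $\delta>0$, the curves $x^{Q_n,\delta}$ converge uniformly to $X^\delta$ along every path. The first assertion follows from \eqref{eqn:conv} and Fatou's lemma. The same argument with $\delta=0$ gives the second.
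\end{proof}

We end by showing that the Lipschitz hypothesis cannot be relaxed.

\begin{theorem}[Lipschitz continuity is optimal]\label{thm:sharp}
Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\downarrow0$. Then there is a mapping $F\colon\R\rightrightarrows\R^2$, whose values are segments, such that $0\in F(0)$,
\[
d_H(F(b),F(b'))\le\omega(|b-b'|)\qquad\text{for all }b,b',
\]
and the catching-up algorithm from the origin along the dyadic partitions does not converge in probability.
\end{theorem}
\begin{proof}
We take $F(b)=\{(u,f(b,u)):|u|\le1\}$, where
\[
f(b,u)=\sum_{j\ge1}\frac{a_j}{\lambda_j}\,(u-\sigma_j)\sin(\lambda_jb),\qquad\sigma_j=(-1)^j.
\]
The $j$th term rocks the segment about one of its endpoints, and we will see that it drives the swept point there. For any $a_j>0$ and all sufficiently large $\lambda_j$, we have $a_j/\lambda_j\le2^{-j}$ and, by concavity, $2a_j\min\{r,2/\lambda_j\}\le2^{-j}\omega(r)$ for all $r$. We impose these conditions. Then all segments have slope at most $1$ in absolute value, and $F$ has modulus $\omega$.

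Let $f_j$ be the $j$th partial sum, and suppose that $f_{j-1}$ has been chosen. Below, $\kappa$ denotes constants depending only on $f_{j-1}$. Let $x_i$ be a catching-up sequence for the family defined by $f_j$, and let $u_i$ be its first coordinate. This family has the smooth selection $z(b)=(\sigma_j,f_{j-1}(b,\sigma_j))$, which does not depend on $a_j$ or $\lambda_j$. By \eqref{eqn:proj},
\[
|\Delta x_i|^2\le|x_{i-1}-z(W_i)|^2-|x_i-z(W_i)|^2.
\]
The conditional mean and second moment of $z(W_i)-z(W_{i-1})$ are at most $\kappa\Delta t_i$ in size, and the segments are uniformly bounded. Hence $\E\sum_i|\Delta x_i|^2\le\kappa$. On the other hand, the bound on the slopes gives
\begin{align*}
\sqrt2\,|\Delta x_i|&\ge|f_j(W_i,u_{i-1})-f_j(W_{i-1},u_{i-1})|\\
&\ge\frac{a_j}{\lambda_j}|u_{i-1}-\sigma_j|\,\big|\sin(\lambda_jW_i)-\sin(\lambda_jW_{i-1})\big|-\kappa|\Delta W_i|.
\end{align*}
Let $u^n$ be the first coordinate of the polygonal curve along the $n$th dyadic partition. Combining the two estimates and letting $n\to\infty$ with $a_j,\lambda_j$ fixed, we obtain
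\[
\limsup_n\ \E\int_0^1(u^n(t)-\sigma_j)^2\cos^2(\lambda_jW_t)\,dt\le\kappa/a_j^2.
\]
Choose $a_j$ so that the right side is at most $10^{-5}$. For all large $\lambda_j$, the expected time during which $|\cos(\lambda_jW_t)|<10^{-2}$ is less than $10^{-2}$. Since $(u^n-\sigma_j)^2\le4$, we can then find $n_j>n_{j-1}$ with
\begin{equation}\label{eqn:hump}
\E\int_0^1(u^{n_j}(t)-\sigma_j)^2\,dt<\tfrac14.
\end{equation}
For a fixed partition, the left side depends continuously on the function defining the segments, in the uniform norm. Taking all later $\lambda$'s large enough, we can therefore ensure that \eqref{eqn:hump} holds for $f$ itself, for every $j$. The functions $u^{n_j}$ and $u^{n_{j+1}}$ are then at distance greater than $1$ in $L^2(dt\otimes\Prob)$. Since they are uniformly bounded, they do not converge even in measure.
\end{proof}

\begin{remark}
Convergence in probability survives an absolutely continuous change of measure. So for every convex family, the algorithm also converges in probability when the input is a Brownian motion with bounded drift, or an Ornstein--Uhlenbeck process. Finite dimensionality of the sets was used in an essential way in Lemmas~\ref{lem:deep} and~\ref{lem:der}. We do not know whether Theorem~\ref{thm:main} has a counterpart in Hilbert space.
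\end{remark}

\begin{thebibliography}{99}

\bibitem{AF90} J.-P. Aubin and H. Frankowska, \emph{Set-valued analysis}, Birkh\"auser, Boston, 1990.

\bibitem{BR97} A. Bensoussan and A. R\u{a}\c{s}canu, \emph{Stochastic variational inequalities in infinite dimensional spaces}, Numer. Funct. Anal. Optim. \textbf{18} (1997), 19--54.

\bibitem{BV11} F. Bernicot and J. Venel, \emph{Stochastic perturbation of sweeping process and a convergence result for an associated numerical scheme}, J. Differential Equations \textbf{251} (2011), 1195--1224.

\bibitem{C83} C. Castaing, \emph{Sur une nouvelle classe d'\'equation d'\'evolution dans les espaces de Hilbert}, S\'em. Anal. Convexe Montpellier \textbf{13} (1983), expos\'e 10.

\bibitem{CMR17} C. Castaing, N. Marie, and P. Raynaud de Fitte, \emph{Sweeping processes perturbed by rough signals}, arXiv:1702.06495.

\bibitem{CJPS80} E. \c{C}inlar, J. Jacod, P. Protter, and M.J. Sharpe, \emph{Semimartingales and Markov processes}, Z. Wahrsch. Verw. Gebiete \textbf{54} (1980), 161--219.

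\bibitem{DDL} A. Daniilidis, D. Drusvyatskiy, and A.S. Lewis, \emph{Orbits of geometric descent}, Canad. Math. Bull. \textbf{58} (2015), 44--50.

\bibitem{GKV26} J.G. Garrido, N. Kazi-Tani, and E. Vilches, \emph{Stochastic perturbation of sweeping processes driven by continuous uniformly prox-regular moving sets}, arXiv:2601.11445.

\bibitem{KP89} M.A. Krasnosel'ski\u{\i} and A.V. Pokrovski\u{\i}, \emph{Systems with hysteresis}, Springer, Berlin, 1989.

\bibitem{LZ88} T.J. Lyons and W. Zheng, \emph{A crossing estimate for the canonical process on a Dirichlet space and a tightness result}, Ast\'erisque \textbf{157--158} (1988), 249--271.

\bibitem{MM93} M.D.P. Monteiro Marques, \emph{Differential inclusions in nonsmooth mechanical problems: shocks and dry friction}, Birkh\"auser, Basel, 1993.

\bibitem{M77} J.-J. Moreau, \emph{Evolution problem associated with a moving convex set in a Hilbert space}, J. Differential Equations \textbf{26} (1977), 347--374.

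\bibitem{RS25} V. Recupero and F. Stra, \emph{Excess-continuous prox-regular sweeping processes}, arXiv:2507.21646.

\bibitem{S14} R. Schneider, \emph{Convex bodies: the Brunn--Minkowski theory}, second ed., Cambridge University Press, 2014.

\bibitem{Sh04} P. Shvartsman, \emph{Barycentric selectors and a Steiner-type point of a convex body in a Banach space}, J. Funct. Anal. \textbf{210} (2004), 1--42.

\bibitem{T79} H. Tanaka, \emph{Stochastic differential equations with reflecting boundary condition in convex regions}, Hiroshima Math. J. \textbf{9} (1979), 163--177.

\end{thebibliography}

\end{document}
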